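\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Mn}{\mathcal{M}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\sinc}{\operatorname{sinc}}

\begin{document}
\title{Safe Parking of Force-Controlled Nonholonomic Robots with Nearly the Least Peak Input Needed to Avoid Collision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the parking of any number of force-controlled unicycles under an open state constraint that is preserved by slowing down and has a connected set of admissible configurations. Let $e(x)$ be the infimum of the peak inputs with which the constraint can be respected forever from the state $x$. For each $\varepsilon>0$ we construct one time-invariant feedback that parks the robots safely, with peak input at most $e(x)+\varepsilon$, from every admissible state $x$ in which no robot is exactly at its goal position. If the input is confined to a compact convex neighborhood of zero, the same holds, within this limit, from every such state in the interior of the viability kernel. These states fill the kernel up to a null set. The closed loop is locally exponentially stable in polar coordinates. The feedback is smooth outside a relatively closed set of codimension at least one, which no trajectory meets at a positive time. Outside that set we also obtain compatible control Lyapunov and barrier functions. For one robot and a disc obstacle, the codimension cannot be raised, and every safe locally Lipschitz feedback needs arbitrarily large inputs from states with arbitrarily small $e(x)$. Our feedback is centralized and is defined by an optimal control problem, not in closed form.
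\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{P}{arking} a nonholonomic robot is a basic problem of nonlinear control. Brockett's condition \cite{brockett} excludes asymptotic stabilization by smooth time-invariant feedback in Cartesian coordinates. Polar coordinates avoid this obstruction \cite{aicardi,astolfi}, and families of strict control Lyapunov functions (CLFs) in these coordinates are now available for the kinematic unicycle \cite{partI,partII}.

A real robot must also avoid collisions, and it must do so with limited forces. Control barrier functions (CBFs) \cite{ames,jankovic} are a standard way to enforce state constraints, and backstepping transfers them from a kinematic model to a dynamic one \cite{taylor}. Han and Wang \cite{hanwang} gave a backstepping theorem for reciprocal CBFs. They used it to obtain safety and local asymptotic stability for one force-controlled unicycle with unbounded inputs. They noted that undesired equilibria may occur, and they left input constraints and multi-agent systems for future work. A global CLF was found in \cite{further} and another reciprocal CBF in \cite{scaling}. Both papers leave saturation untreated, and neither proves convergence from all safe states. The results of \cite{wangkrstic,quartz} merge a CLF and a CBF into one function, but start from a compatible pair.

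Under an input limit, no controller can keep a state safe unless it lies in the viability kernel. Backup CBFs \cite{backup} certify the part of the kernel that a given backup controller can save. For manipulators, La Rocca, Saveriano and Del Prete \cite{vboc} show that the kernel is star-shaped in the velocities, and they assume that every viable state can be brought to rest. Among general feedback constructions, patchy feedbacks give nearly time-optimal \cite{ancona} or state-constrained \cite{priuli} practical stabilization, with inputs that jump along trajectories. For driftless systems without state constraints, Rifford \cite{rifford} obtained smooth almost globally stabilizing feedbacks. Rifford and Tr\'elat \cite{riffordtrelat} obtained feedbacks that are smooth off a repulsive singular set, provided that no singular path is minimizing.

In this paper we show that safe parking requires essentially no more force than collision avoidance alone, and that one feedback achieves this at all initial states simultaneously. We treat $N\ge1$ robots. The admissible set is open, is preserved by slowing down, and has a connected set of configurations. As in \cite{hanwang}, stability is understood in polar coordinates, so initial states with a robot exactly at its goal position are excluded. The contributions are as follows.
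\begin{enumerate}
\item[(i)] We show that the least peak input $e(x)$ needed to stay safe from $x$ is also the least peak input needed to stop, both taken as infima, and that $e$ is continuous. The interior of each viability kernel is a strict sublevel set of $e$ and has full measure in the kernel (Propositions \ref{prop:brake} and \ref{prop:cont}).
\item[(ii)] We construct a time-invariant feedback that parks the robots safely with peak input at most $e(x(0))+\varepsilon$. Without an input limit it works on the whole admissible set, and with a compact convex limit it works on the whole interior of the kernel, apart from the excluded states. It is smooth off a repulsive set of codimension at least one, where we also construct a compatible CLF and CBF (Theorem \ref{thm:main}).
\item[(iii)] For one robot and a disc obstacle, we prove that a singular set of codimension one is unavoidable (Proposition \ref{prop:sharp}).
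\end{enumerate}

Several tools are borrowed. Time scaling of trajectories is due to Hollerbach \cite{hollerbach} and was applied to viability in \cite{vboc}. The use of an optimal control problem to produce a repulsive feedback follows \cite{riffordtrelat}, with arguments from the theory of semiconcave functions \cite{cannarsa}. The local controller is that of \cite{hanwang}. The steps that yield the bound on the peak input are Propositions \ref{prop:brake}, \ref{prop:cont}, \ref{prop:reach} and \ref{prop:penalty}. The last of these shapes the running cost so that optimal trajectories never raise $e$ by more than a prescribed amount.

Section \ref{sec:cbf} constructs feedbacks and CBFs for input-constrained systems and studies braking in cascades. Section \ref{sec:main} formulates the parking problem and proves the main theorem. Section \ref{sec:example} gives the example behind (iii), and Section \ref{sec:conclusion} concludes.

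\section{Constructions of CBFs under Input Constraints}\label{sec:cbf}

\subsection{Barrier Functions and Terminal Sets}

Let $M$ be an open subset of $\R^{n-l}\times(\R/2\pi\mathbb Z)^l$, and let $\U\subset\R^m$ be compact and convex with $0\in\inter\U$. Consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in M,\quad u\in\U,
\end{equation}
where $f$ and $g$ are real analytic and $g$ has rank $m$. A \emph{trajectory} is an absolutely continuous curve in $M$ that satisfies \eqref{eq:sys} almost everywhere for a measurable input. A \emph{solution} under a feedback $k$ is an absolutely continuous curve in $M$ with $\dot x=f(x)+g(x)k(x)$ almost everywhere. Since $g$ has rank $m$, solutions are trajectories. We write $\dot V(x,u):=L_fV(x)+L_gV(x)u$. Smooth means $C^\infty$, covectors are rows, and a function is \emph{proper} if its sublevel sets are compact.

\begin{definition}[CBF]\label{def:cbf}
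Let $D\subset M$ be open. A smooth proper function $B:D\to(0,\infty)$ is a \emph{reciprocal CBF on $D$} if, for some function $\alpha_B$ of class $\mathcal K$ and each $x\in D$, there is $u\in\U$ with $\dot B(x,u)<\alpha_B(1/B(x))$.
\end{definition}

The linearization along a trajectory is \emph{controllable} on an interval if the only solution of $\dot p=-p\,\partial_x(f+gu)$ with $pg\equiv0$ there is $p=0$. In that case there are $n$ smooth input variations whose first-order effects on the final state span $\R^n$.

\begin{definition}[Terminal set]\label{def:T}
Let $O\subset M$ be open and $W:O\to(0,\infty)$ smooth. The set $T:=\{W\le1\}$ is a \emph{terminal set} if it is nonempty and closed in $M$ and the following hold.
\begin{enumerate}
\item[(T1)] There are $\gamma>0$ and a smooth $k_0:O\to\inter\U$ with $\dot W(x,k_0(x))\le-3\gamma W(x)$ on $T$.
\item[(T2)] There is a smooth proper $\beta:M\to[0,\infty)$ such that $\dot\beta$ is bounded on $T\times\U$.
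\item[(T3)] The linearization is controllable along each analytic trajectory of positive duration that ends on $\Gamma:=\{W=1\}$.
\end{enumerate}
\end{definition}

By (T1), $\Gamma$ is a smooth hypersurface and $\inter T=\{W<1\}$. We use the following classical results.
\begin{enumerate}
\item[(F1)] Between continuous functions $\varphi_1<\varphi_2$ on $M$ there is an analytic function. This is Whitney's approximation theorem \cite{whitney}, applied after embedding $M$ analytically as a closed subset of an open Euclidean set.
\item[(F2)] Let $L(x,u)\ge1$ be continuous, convex in $u$, and have a continuous $x$-derivative. Minimize $\int_0^\tau L\,dt$ over the trajectories from a given $x\notin T$ to $T$, with $\tau$ free. If a minimizing sequence stays in a compact subset of $M$, a minimizer exists (Filippov). Each minimizer has multipliers $p_0\in\{0,1\}$ and $p(\cdot)$, not both zero, with the following properties (Pontryagin). With $\mathcal H:=p(f+gu)+p_0L$, we have $\dot p=-\partial_x\mathcal H$, the input minimizes $\mathcal H$ almost everywhere, $\min_u\mathcal H\equiv0$, and $p(\tau)=\mu\,dW(x(\tau))$ with $\mu\ge0$. See \cite[Chs.~22--23]{clarke}.
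\item[(F3)] The critical values of a smooth map between $n$-manifolds form a set of Hausdorff dimension at most $n-1$ \cite[3.4.3]{federer}.
\end{enumerate}

\subsection{Constructions of Feedbacks and CBFs from a Terminal Set}

We first need an input cost that keeps optimal inputs away from $\partial\U$.

\begin{lemma}\label{lem:b}
There is a continuous convex $b:\U\to[0,1]$, analytic on $\inter\U$, such that $u\mapsto\zeta u+b(u)$ has a unique minimizer for each covector $\zeta$. This minimizer lies in $\inter\U$ and is analytic in $\zeta$.
\end{lemma}
\begin{proof}
Let $s_\U$ be the support function of $\U$. For $u\in\inter\U$ put
\[
h(u):=\Big(\int_{|\nu|=1}\big(s_\U(\nu)-\nu\cdot u\big)^{-m}d\nu\Big)^{-1/m}.
\]
This function is positive and analytic, and it is concave by the reverse Minkowski inequality. If $u_0\in\partial\U$ has outer normal $\nu_0$, then $0\le s_\U(\nu)-\nu\cdot u_0\le c|\nu-\nu_0|$, so the integral diverges at $u_0$. By Fatou's lemma, $h$ extends continuously by zero to $\partial\U$.

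Let $b$ be a positive multiple of $|u|^2-\sqrt{h(u)}$, plus a constant, with values in $[0,1]$. Its Hessian is positive definite. For $u_0\in\partial\U$, concavity gives $\sqrt{h((1-t)u_0)}\ge\sqrt{t\,h(0)}$, so $u_0$ is never a minimizer. The implicit function theorem gives analyticity.
\end{proof}

Put $P_0(x):=\max_{u\in\U}|\dot\beta(x,u)|$. In the next theorem the penalty $P$ is free. It will be chosen in Section \ref{sec:penalty}.

\begin{theorem}[Extension of a terminal controller]\label{thm:ext}
Let $T$ be a terminal set that can be reached from every state of $M$, and let $P\ge P_0$ be continuous on $M$. Then there are a running cost $L$ with $1+P\le L\le3+P$, a feedback $k:M\to\inter\U$, and a set $\Sigma\subset M\setminus T$, closed in $M$ and of Hausdorff dimension at most $n-1$, such that the following hold with $D:=M\setminus\Sigma$.
\begin{enumerate}
\item[(i)] The feedback is smooth on $D$, equals $k_0$ on $\{W\le\frac12\}$, and satisfies $\dot W(x,k(x))\le-\gamma W(x)$ on $T$.
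\item[(ii)] Each $x_0\in M$ has a solution. Every maximal solution exists for all $t\ge0$, is smooth in $t$, lies in $D$ for $t>0$, and reaches $T$ and stays there. Until it reaches $T$, it minimizes $\int L\,dt$ among the trajectories from $x_0$ to $T$.
\item[(iii)] There are smooth $V,B:D\to(0,\infty)$, with $B$ proper, such that
\begin{equation}\label{eq:VB}
\dot V(x,k(x))\le-\gamma V(x),\quad \dot B(x,k(x))\le\frac1{2B(x)}.
\end{equation}
Moreover $V=W$ on $\{W\le\frac12\}$ and $V>\frac12$ elsewhere.
\end{enumerate}
\end{theorem}

\begin{proof}
By (F1), choose an analytic $\hat P$ with $P<\hat P<P+1$, and set $L:=1+\hat P(x)+b(u)$. Let $J(x)$ be the infimum of the costs of trajectories from $x$ to $T$. A trajectory ending in $T$ can be prolonged into $\inter T$ at arbitrarily small cost, and its input then works from nearby states. Hence $J$ is upper semicontinuous. A trajectory of cost at most $c$ has duration at most $c$ and satisfies
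\begin{equation}\label{eq:beta}
\beta(x(t))\le\beta(x(0))+c.
\end{equation}
By (F2), minimizers exist. A minimizer from $x\notin T$ meets $T$ only at its final time, and its tails are minimizers.

\emph{Step 1: extremals.} If $p_0=0$ in (F2), then $\mu>0$, and (T1) gives $\min_u\mathcal H<0$ at the final time. This is impossible, so $p_0=1$. By Lemma \ref{lem:b}, the function
\[
H(x,p):=\min_{u\in\U}\{p(f+gu)+L\}
\]
and its minimizer $u^*(x,p)\in\inter\U$ are analytic. Every minimizer is thus the projection of a solution of $\dot x=\partial_pH$, $\dot p=-\partial_xH$ with $H=0$.

For $y\in\Gamma$, the function $\mu\mapsto H(y,\mu\,dW(y))$ is concave, is positive at $0$, and tends to $-\infty$. So it has one positive zero $\mu(y)$. Its derivative there is $\dot W(y,u^*)=-L(y,u^*)/\mu(y)<0$, so $\mu(\cdot)$ is smooth. Since $L\ge1$ and $0\le b\le 1$,
\[
0\le-3\gamma\mu+L(y,k_0)\le-3\gamma\mu+2L(y,u^*).
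\]
Therefore
\begin{equation}\label{eq:transv}
\dot W(y,u^*)\le-\tfrac32\gamma\qquad\text{on }\Gamma.
\end{equation}

For $\xi=(y,\tau)\in\Gamma\times\R$, let $(E(\xi),\pi(\xi))$ be the value at time $-\tau$ of the Hamiltonian solution that equals $(y,\mu(y)dW(y))$ at time $0$. Let $C(\xi)$ be the integral of $L$ along it from $-\tau$ to $0$. These maps are smooth on an open subset $\Xi$ of $\Gamma\times\R$. By \eqref{eq:transv}, $dE$ is invertible where $\tau=0$. Transport by the Hamiltonian flow then shows that $(E,\pi)$ is an immersion on $\Xi$.

For $x\in M\setminus\inter T$, the minimizers from $x$ correspond to the nonempty set
\[
\Mn(x):=\{\xi\in\Xi:\tau\ge0,\ E(\xi)=x,\ C(\xi)=J(x)\}.
\]
The map $\pi$ is injective on $\Mn(x)$, because a minimizer follows its Hamiltonian solution until it first meets $T$.

\emph{Step 2: compactness.} Let $x_j\to x$ in $M\setminus\inter T$ and $\xi_j=(y_j,\tau_j)\in\Mn(x_j)$. We claim that a subsequence of $\xi_j$ converges to a point of $\Mn(x)$. We have $\limsup C(\xi_j)\le J(x)$. So the durations are bounded and, by \eqref{eq:beta}, the trajectories stay in one compact subset of $M$. Along a subsequence, $\xi_j\to\xi=(y,\tau)\in\Gamma\times[0,\infty)$. The final covectors are bounded and $|\dot p|\le c(1+|p|)$, so the Hamiltonian solutions stay in one compact set. Thus the limit solution exists on $[-\tau,0]$, that is, $\xi\in\Xi$. By continuity, $E(\xi)=x$ and $C(\xi)\le J(x)$, which proves the claim.

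\emph{Step 3: upper bounds for $J$.} Let $\bar x\notin T$ and $\bar\xi=(\bar y,\bar\tau)\in\Mn(\bar x)$. For $(\xi,x)$ near $(\bar\xi,\bar x)$, apply from $x$ the open-loop input of the extremal $\xi$, slightly prolonged. By \eqref{eq:transv}, the resulting trajectory meets $\Gamma$ at a time near $\bar\tau$ that is smooth in $(\xi,x)$. Let $S(\xi,x)$ be its cost up to that time. Then $S$ is smooth, $S(\xi,x)\ge J(x)$, and $S(\xi,E(\xi))=C(\xi)$.

Consider a smooth variation of an extremal through trajectories that end on $\Gamma$. The adjoint equation and $\partial_uL+pg=0$ give
\[
\tfrac{d}{dt}(p\,\delta x)=-\partial_xL\,\delta x-\partial_uL\,\delta u.
\]
At the final time, $p(\delta x+\dot x\,\delta\tau)=0$ and $H=0$ give $p\,\delta x=L\,\delta\tau$. So the first variation of the cost is $p(0)\delta x(0)$. Hence
\begin{equation}\label{eq:S}
\partial_\xi S(\xi,E(\xi))=0,\qquad\partial_xS(\xi,E(\xi))=\pi(\xi),
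\end{equation}
and in particular $dC=\pi\,dE$ near $\bar\xi$.

It follows that $J$ is locally Lipschitz on $M\setminus T$. Otherwise there are $x_j,x_j'\to\bar x\notin T$ with $J(x_j')-J(x_j)>j|x_j'-x_j|$. By Step 2 we may take $\xi_j\in\Mn(x_j)$ converging to some $\bar\xi\in\Mn(\bar x)$. Then $J(x_j')-J(x_j)\le S(\xi_j,x_j')-S(\xi_j,x_j)\le c|x_j'-x_j|$, a contradiction.

\emph{Step 4: regular points.} Call $x\in M\setminus\inter T$ \emph{regular} if $\Mn(x)$ is a single point at which $dE$ is invertible. All points of $\Gamma$ are regular. By Step 2, near a regular point the set $\Mn(\cdot)$ is a single point given by a local inverse of $E$. So the set $\Sigma$ of nonregular points is closed in $M$ and disjoint from $T$.

Let $x(\cdot)$ be a minimizer on $[0,\tau]$ and let $0<s<\tau$. We show that $\bar x:=x(s)$ is regular. The minimizer is analytic in $t$. If an adjoint solution has $pg=0$ on $[0,s]$, it does so on $[0,\tau]$. By (T3), the linearization is therefore controllable on $[0,s]$. The input stays in a compact subset of $\inter\U$. By the inverse function theorem, $x(0)$ can be steered in time $s$ to each $x$ near $\bar x$ at a cost $c(x)$ that is smooth in $x$, with $c(\bar x)=J(x(0))-J(\bar x)$. The smooth function $\psi:=J(x(0))-c$ satisfies $\psi\le J$, with equality at $\bar x$.

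For any $\bar\xi\in\Mn(\bar x)$, the function $S(\xi,x)-\psi(x)$ is nonnegative and vanishes at $(\bar\xi,\bar x)$. By \eqref{eq:S}, $\pi(\bar\xi)=d\psi(\bar x)$, so $\bar\xi$ is unique. Suppose that $dE(\bar\xi)\nu=0$. Differentiating \eqref{eq:S} along $\nu$ gives
\[
\partial^2_{\xi\xi}S\,\nu=0,\qquad\partial^2_{x\xi}S\,\nu=d\pi(\bar\xi)\nu.
\]
The Hessian form of $S-\psi$ is positive semidefinite and vanishes on $(\nu,0)$. So $(\nu,0)$ lies in its kernel, and $d\pi(\bar\xi)\nu=0$. Since $(E,\pi)$ is an immersion, $\nu=0$. Thus $\bar x$ is regular.

\emph{Step 5: dimension of $\Sigma$.} Cover the noncritical points of $E$ by countably many open sets on which $E$ is a diffeomorphism. Let $C_i$ be $C$ composed with the $i$th local inverse. If $x\in\Sigma$ is not a critical value of $E$, then $\Mn(x)$ contains two noncritical points $\xi\ne\xi'$. For the corresponding indices,
\[
C_i(x)=C_j(x),\qquad dC_i(x)=\pi(\xi)\ne\pi(\xi')=dC_j(x).
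\]
Each set $\{C_i=C_j,\ dC_i\ne dC_j\}$ is a hypersurface. With (F3), this gives the dimension bound.

\emph{Step 6: the feedback.} For $x\in M\setminus\inter T$, select any $\xi(x)\in\Mn(x)$ and put $k^*(x):=u^*(x,\pi(\xi(x)))$. This map is smooth on $D\setminus T$. By Step 4 and \eqref{eq:transv}, each point of $\Gamma$ has a neighborhood in $D\cap\{W>\frac12\}$ to which $k^*$ extends smoothly, with values in $\inter\U$ and with $\dot W<-\gamma W$. By a partition of unity on $D$, combine these extensions with $k^*$ on $D\setminus T$ and with $k_0$ on $\inter T$. Put $k:=k^*$ on $\Sigma$. Then $k=k^*$ outside $\inter T$, and (i) follows from convexity.

By Step 4, the selected minimizer from $x_0\notin T$ is a solution. Conversely, let $x(\cdot)$ be any solution from $x_0\notin T$, and choose $t_1>0$ such that it stays outside $T$ on $[0,t_1]$. By Step 3, $J(x(\cdot))$ is absolutely continuous there. For each $t\in(0,t_1)$, the function $S(\xi(x(t)),x(\cdot))-J(x(\cdot))$ has a local minimum at $t$. So, for almost every $t$,
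\[
\tfrac{d}{dt}J(x(t))=\pi(\xi(x(t)))\,\dot x(t)=-L(x(t),k(x(t))),
\]
where we used \eqref{eq:S} and $H=0$. Therefore $x|_{[0,t_1]}$, followed by a minimizer from $x(t_1)$, is a minimizer. By Step 4 it lies in $D$ for $t>0$. Solutions in $D$ are unique, so $x(\cdot)$ coincides with this minimizer until it reaches $T$. By (i) it then stays in $T$. There $\beta$ grows at most linearly, so the solution exists for all time. This proves (ii).

\emph{Step 7: the certificates.} We use trajectory integrals as in converse Lyapunov theory \cite{massera}. Let $\Phi_t$ be the closed-loop flow on $D$, and let dots denote derivatives along it. Choose a smooth $\ell\ge\gamma$ on $D$ that equals $-\dot W/W$ on $\{W\le\frac12\}$. Put
\[
V(x):=W(\Phi_tx)\exp\int_0^t\ell(\Phi_sx)\,ds,
\]
where $t$ is any time with $\Phi_tx\in\{W<\frac12\}$. The value does not depend on $t$. So $V$ is smooth, $\dot V=-\ell V$, and $V$ has the stated properties.

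Let $\beta_D\ge0$ be smooth and proper on $D$. Let $\vartheta\ge0$ be smooth, zero on $\{W\le\frac12\}$, and one outside $T$. Then $\tilde\beta:=\beta+\vartheta\beta_D$ is proper on $D$. By (T2), $\dot{\tilde\beta}\le c$ on $\{W\le\frac12\}$ for some $c>0$. Choose a smooth $\varrho\ge0$ with $\varrho(s)=0$ for $s\le c$ and $\varrho(s)\ge s-2c$ for all $s$. Put
\[
B_0(x):=\tilde\beta(x)+\int_0^\infty\varrho\big(\dot{\tilde\beta}(\Phi_tx)\big)\,dt.
\]
The integrand vanishes after a locally bounded time. So $B_0$ is smooth and proper, and $\dot B_0=\dot{\tilde\beta}-\varrho(\dot{\tilde\beta})\le2c$. The function $B:=\sqrt{1+B_0/(2c)}$ satisfies \eqref{eq:VB}.
\end{proof}

\subsection{Braking in Cascaded Systems}

Consider the cascade
\begin{equation}\label{eq:cascade}
\dot q=G(q)\eta,\qquad\dot\eta=u,
\end{equation}
with $G$ smooth and state $x=(q,\eta)$. Let the admissible set $\X$ be open and \emph{preserved by slowing down}:
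\begin{equation}\label{eq:star}
(q,\eta)\in\X,\ \ 0\le\sigma\le1\ \implies\ (q,\sigma\eta)\in\X.
\end{equation}
We now allow inputs in $\R^m$ and measure them by the gauge $\|u\|:=\min\{a\ge0:u\in a\U\}$. It is subadditive, positively homogeneous, and comparable to $|u|$. The \emph{peak} of an input is $\operatorname{ess\,sup}_t\|u(t)\|$. An input is \emph{safe from $x$} if its trajectory exists and stays in $\X$ for all $t\ge0$. Define
\[
e(x):=\inf\{\text{peak of }u:\ u\text{ is safe from }x\}.
\]
For $0<a<\infty$, the \emph{viability kernel} $\K_a$ is the set of states that have a safe input with values in $a\U$.

Let $(q(s),\eta(s))$ be a trajectory in $\X$ with input $u(s)$, and let $w(s)\in(0,1]$ be smooth. In the new time $t=\int_0^sw^{-1/2}$, the curve
\begin{equation}\label{eq:scale}
(q,\sqrt w\,\eta)\quad\text{has the input}\quad wu+\tfrac12w'\eta.
\end{equation}
By \eqref{eq:star}, it is again a trajectory in $\X$.

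\begin{proposition}[Viable states can brake]\label{prop:brake}
\leavevmode
\begin{enumerate}
\item[(i)] The function $e$ is finite on $\X$, and $e(q,\sigma\eta)\le\sigma^2e(q,\eta)$ for $0\le\sigma\le1$.
\item[(ii)] If $e(x)<a$, then $x$ can be brought to rest within $\X$, in finite time, with peak less than $a$.
\item[(iii)] The function $e$ is upper semicontinuous. For $0<a<\infty$ we have $\inter\K_a=\{e<a\}$, and $\K_a\setminus\inter\K_a$ has measure zero.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The compact segment $\{(q,\sigma\eta):0\le\sigma\le1\}$ lies in the open set $\X$. For small $t_1$, the input $-\eta/t_1$ on $[0,t_1]$ therefore stops the system within $\X$. So $e$ is finite, and it vanishes at rest. The inequality follows from \eqref{eq:scale} with $w=\sigma^2$.

(ii) Take a safe input of peak $a'<a$. Along its trajectory, $\|-\eta(s)\|\le c(1+s)$ for some $c$. Use \eqref{eq:scale} with
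\[
w(s):=1-\kappa\ln(1+s).
\]
The new input has peak at most $a'+\kappa c/2$, which is less than $a$ for small $\kappa>0$. The function $w$ has a simple zero at a finite $s$. The system is at rest there, and the corresponding time $t$ is finite.

(iii) Let $e(x)<a$, and take the input from (ii). From nearby states it leads, within $\X$, to states close to a rest state. These can be stopped within $\X$ by a small input. Hence $\{e<a\}$ is open, and $\{e<a\}\subset\K_a\subset\{e\le a\}$. If $(q,\eta)\in\inter\K_a$, then $(q,\eta/\sigma)\in\K_a$ for some $\sigma<1$, so $e(q,\eta)\le\sigma^2a<a$. Finally, by (i), the Borel set $\{e=a\}$ meets each ray $\{(q,\sigma\eta):\sigma>0\}$ at most once. It is null by Fubini's theorem.
\end{proof}

For the continuous-time model \eqref{eq:cascade}, this proves up to a null set the property that is assumed in \cite[Assumption 2]{vboc}.

\section{Problem Formulation and Main Results}\label{sec:main}

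Consider $N\ge1$ robots
\begin{equation}\label{eq:robots}
\dot r_i=v_i\begin{bmatrix}\cos\theta_i\\ \sin\theta_i\end{bmatrix},\quad
\dot\theta_i=\omega_i,\quad\dot v_i=u_{i1},\quad\dot\omega_i=u_{i2},
\end{equation}
with positions $r_i\in\R^2$ and headings $\theta_i\in\R/2\pi\mathbb Z$. This is a cascade \eqref{eq:cascade} with $q=(r_i,\theta_i)_i$ and $\eta=(v_i,\omega_i)_i$. Its dimensions are $n=5N$ and $m=2N$. The goal is the rest state $x^*=(q^*,0)$, where $q^*=(r_i^*,\theta_i^*)_i$.

\begin{assumption}\label{as:X}
The set $\X$ is open and satisfies \eqref{eq:star}. The set $\Omega:=\{q:(q,0)\in\X\}$ is connected and contains $q^*$.
\end{assumption}

The set $\X$ may encode obstacles of any shape, robot bodies of any shape, separation between robots, and speed limits. Its boundary need not be regular. Connectedness of $\Omega$ is necessary for parking from all of $\X$. We write
\[
Z:=\{x:\ r_i=r_i^*\text{ for some }i\}
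\]
for the set, of codimension two, where polar coordinates are undefined.

Fix a tolerance $\varepsilon>0$ and an actuator limit $\bar a\in(0,\infty]$, where $\bar a=\infty$ means that there is no limit. The problem is to park the robots from every state of
\begin{equation}\label{eq:M}
M:=\{x\in\X:e(x)<\bar a\}\setminus Z,
\end{equation}
with peak input below $\bar a$ and at most $e(x(0))+\varepsilon$. By Proposition \ref{prop:brake}, $M=\X\setminus Z$ if $\bar a=\infty$, and $M=\inter\K_{\bar a}\setminus Z$ otherwise.

\subsection{Continuity of the Least Peak Input}

\begin{lemma}\label{lem:lin}
The linearization of \eqref{eq:robots} along a trajectory is controllable unless some robot is at rest throughout.
\end{lemma}
\begin{proof}
The robots are decoupled, so consider one of them. Put $d:=(\cos\theta,\sin\theta)^\top$ and $d^\perp:=(-\sin\theta,\cos\theta)^\top$. The adjoint equations are
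\[
\dot p_r=0,\quad\dot p_\theta=-v\,p_rd^\perp,\quad\dot p_v=-p_rd,\quad\dot p_\omega=-p_\theta.
\]
If $p_v\equiv p_\omega\equiv0$, then $p_\theta\equiv0$, $p_rd\equiv0$ and $v\,p_rd^\perp\equiv0$. Differentiating the second identity gives $\omega\,p_rd^\perp\equiv0$. If $p_r\ne0$, then $p_rd^\perp\ne0$, so $v\equiv\omega\equiv0$.
\end{proof}

\begin{proposition}\label{prop:cont}
For the robots \eqref{eq:robots}, $e$ is continuous on $\X$.
\end{proposition}
\begin{proof}
It remains to prove lower semicontinuity. Let $x_j\to x$ in $\X$, and let $u_j$ be safe from $x_j$ with peak at most $a$. Fix $\delta>0$. We show that $e(x)\le a+\delta$ by steering $x$ onto one of these safe trajectories.

Choose $t_0>0$ such that all trajectories from $x$ with peak at most $a+\delta$ stay in $\X$ on $[0,t_0]$. Let $\mathcal E(x,u)$ be the state at time $t_0$, with angles lifted to $\R$. Along a subsequence, $u_j\rightharpoonup u$ weakly-$*$ on $[0,t_0]$. Velocities and headings are iterated integrals of the input, so they converge uniformly, and then so do the positions. Hence $\mathcal E(x_j,u_j)\to\mathcal E(x,u)$. Likewise, $\mathcal E(x,u_j+\tilde u)\to\mathcal E(x,u+\tilde u)$, uniformly for $\tilde u$ in bounded subsets of a finite-dimensional space.

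We use Coron's return method \cite{coron}. To each robot that stays at rest under $u$, add a small straight motion forward and back. This gives $\tilde u_0$ of peak at most $\delta/2$ with $\mathcal E(x,u+\tilde u_0)=\mathcal E(x,u)$. By Lemma \ref{lem:lin}, the linearization along $u+\tilde u_0$ is controllable. The inverse function theorem yields a continuous finite-dimensional family $\tilde u(\zeta)$ of peak at most $\delta$, defined on a small closed ball around $0\in\R^n$, such that
\[
\mathcal E(x,u+\tilde u(\zeta))=\mathcal E(x,u)+\zeta.
\]
For large $j$, the map $\zeta\mapsto\zeta+\mathcal E(x_j,u_j)-\mathcal E(x,u_j+\tilde u(\zeta))$ sends this ball into itself. At a Brouwer fixed point, $u_j+\tilde u(\zeta)$ steers $x$ to $\mathcal E(x_j,u_j)$. Continuing with $u_j$ gives a safe input of peak at most $a+\delta$.
\end{proof}

We now restrict the input to slightly more than is needed at the current state. Choose levels
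\[
0=c_0<c_1<c_2<\cdots,\quad c_j\to\bar a,\quad c_{j+1}-c_j\le\varepsilon/4.
\]
Let $\varsigma$ be the piecewise linear function with $\varsigma(c_j)=c_{j+1}$. By Proposition \ref{prop:cont} and (F1), there is an analytic function $A$ on $\{e<\bar a\}$ with $\varsigma(e)<A<\varsigma(\varsigma(e))$. Thus
\begin{equation}\label{eq:A}
e\ge c_j\implies A>c_{j+1},\qquad e\le c_j\implies A<c_{j+2}.
\end{equation}
Substituting $u=A(x)\bar u$, with $\bar u\in\U$, turns \eqref{eq:robots} into a system of the form \eqref{eq:sys} on $M$. We call it the \emph{scaled system}.

\subsection{Local Stabilization and Construction of the Terminal Set}

Near the goal we use the nominal controller of \cite{hanwang}, whose kinematic part goes back to \cite{aicardi}. We drop the index $i$. Write
\[
r-r^*=\rho\begin{bmatrix}\cos(\theta^*+\phi)\\ \sin(\theta^*+\phi)\end{bmatrix},\qquad\alpha:=\theta-\theta^*-\phi.
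\]
With positive gains $k_\rho,k_\alpha,k_z,k_\omega,\lambda$ and $\sinc s:=\sin(s)/s$, put
\begin{gather*}
v^{\circ}:=-k_\rho\rho\cos\alpha,\\
\omega^{\circ}:=-k_\alpha\alpha-k_\rho\sinc(2\alpha)(\alpha-\lambda\phi),\\
z:=(v-v^{\circ})/\rho,\qquad\tilde\omega:=\omega-\omega^{\circ}.
\end{gather*}
The nominal controller is
\begin{equation}\label{eq:nominal}
\begin{aligned}
u_1&=\dot v^{\circ}-\rho\,(k_\rho z\cos^2\alpha-z^2\cos\alpha+k_zz),\\
u_2&=\dot\omega^{\circ}-k_\omega\tilde\omega.
\end{aligned}
\end{equation}
It yields the closed loop
\begin{equation}\label{eq:polar}
\begin{aligned}
\dot\rho&=\rho\,(z\cos\alpha-k_\rho\cos^2\alpha),\\
\dot\phi&=-k_\rho\sinc(2\alpha)\alpha+z\sin\alpha,\\
\dot\alpha&=-k_\alpha\alpha+\lambda k_\rho\sinc(2\alpha)\phi-z\sin\alpha+\tilde\omega,\\
\dot z&=-k_zz,\qquad\dot{\tilde\omega}=-k_\omega\tilde\omega.
\end{aligned}
\end{equation}
Let $\chi\in\R^{5N}$ collect the coordinates $(\rho,\phi,\alpha,z,\tilde\omega)$ of all robots, with $|\phi|,|\alpha|<\pi$. The physical state is a smooth function $\Theta(\chi)$, also where some $\rho_i=0$, and $\Theta(0)=x^*$. The input \eqref{eq:nominal} is a smooth function of $\chi$ that vanishes at $0$.

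\begin{proposition}\label{prop:T}
There is a positive definite quadratic form $W(\chi)$ such that
\[
T:=\{\Theta(\chi):\ W(\chi)\le1,\ \rho_i>0\text{ for all }i\}
\]
is a terminal set of the scaled system, with $Ak_0$ given by \eqref{eq:nominal}. Moreover $e<c_1$ on $T$.
\end{proposition}
\begin{proof}
The Jacobian of \eqref{eq:polar} at zero is block triangular. Its diagonal blocks are $-k_\rho$, $-k_z$, $-k_\omega$, and a $2\times2$ matrix with trace $-k_\alpha$ and determinant $\lambda k_\rho^2$. So it is Hurwitz. Take a quadratic Lyapunov function for the linearization and multiply it by a large constant to obtain $W$. On $\{W\le2\}$ we then have the following, for some $\gamma>0$:
\begin{itemize}
\item $\dot W\le-3\gamma W$ along \eqref{eq:polar};
\item the angles are less than $\pi$ in modulus, and $z_i<k_\rho\cos\alpha_i$;
\item $\Theta(\chi)\in\{e<c_1\}$, and the input \eqref{eq:nominal} has gauge less than $c_1$.
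\end{itemize}
Let $O$ be the image of $\{W<2,\ \rho_i>0\}$. Since $A>c_1$, (T1) holds. The image of $\{W\le1,\ \rho_i\ge0\}$ is a compact subset of $\{e<c_1\}$, and $T$ is its part outside $Z$. So $T$ is closed in $M$.

Let $\beta_0\ge0$ be smooth and proper on $\{e<\bar a\}$, and put
\[
\beta:=\beta_0+\sum_i\ln(1+1/\rho_i).
\]
This function is proper on $M$. On $T$, both $A$ and $\dot\rho_i/\rho_i$ are bounded, which gives (T2). Finally, $v_i=\rho_i(z_i-k_\rho\cos\alpha_i)\ne0$ on $T$. Lemma \ref{lem:lin} gives (T3), since an invertible input transformation does not affect controllability of the linearization.
\end{proof}

\subsection{Construction of the Penalty}\label{sec:penalty}

The bound $\|u\|\le A(x)$ alone does not control the peak input, because a trajectory might move to states where $e$, and hence $A$, is large. We first show that such moves are unnecessary. We then choose a penalty that makes them nonoptimal.

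\begin{proposition}\label{prop:reach}
The scaled system has the following properties for each $j\ge1$.
\begin{enumerate}
\item[(i)] Each $x\in M$ with $e(x)<c_j$ can be steered to $\inter T$ within $M\cap\{e<c_j\}$.
\item[(ii)] For each compact $K\subset M$ there are a compact $K'\subset M$ and a time $\tau_K$ with the following property. For every $t_*>0$ there is $\delta>0$ such that each $y\in K$ with $c_j\le e(y)\le c_j+\delta$ can be steered to $T$ within $K'$, in time at most $\tau_K$, with $e<c_j$ at all times $t\ge t_*$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) We first ignore $Z$ and use induction on $j$. By Proposition \ref{prop:brake}(ii), $x$ can be stopped with peak $a'<c_j$. Along this trajectory $e\le a'$, and $e=0$ at its end.

If $j=1$, the input is admissible because $A>c_1$. The kinematic vector fields and their brackets span the tangent space, and $\Omega$ is connected. By the Chow--Rashevskii theorem \cite{coron}, the rest configuration is joined to $q^*$ in $\Omega$ by finitely many straight moves and turns of single robots. Perform each of them from rest to rest, so slowly that $\|u\|<c_1$ and $e<c_1$. From $x^*$, move each robot along its goal heading with displacement $\delta_0\,\varphi(t)$, $0\le t\le1$. Here $\varphi$ is the cubic with $\varphi(0)=\varphi'(0)=0$, $\varphi(1)=1$ and $\varphi'(1)=-k_\rho$. At $t=1$ we have $\rho_i=\delta_0$ and all other polar coordinates vanish. For small $\delta_0>0$, this move is admissible, keeps $e<c_1$, and ends in $\inter T$.

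If $j>1$, we may assume that $e(x)\ge c_{j-1}$. By \eqref{eq:A}, the open set $\{A>c_j\}$ contains $\{e\ge c_{j-1}\}$. So the braking input is admissible until some time at which $e<c_{j-1}$. The induction hypothesis applies from there.

Next we avoid $Z$. The sets $\{e<c_j\}$ and $\inter T$ are open. Approximating $\bar u$ in $L^1$, we may therefore take it smooth with values in $\inter\U$. Suppose that robot $i$ reaches $r_i^*$, and let $t_1>0$ be the first such time. Then $v_i\ne0$ on a nondegenerate compact interval $I\subset(0,t_1)$. Replace $r_i(t)$ by $r_i(t)+\vartheta(t)d$, where $d\in\R^2$ and $\vartheta$ rises smoothly from $0$ to $1$ inside $I$. On $I$, the new path determines $v_i$ (with its old sign), $\theta_i$, $\omega_i$ and the input. Outside $I$ these are unchanged. All changes tend uniformly to zero with $d$. The old path has planar measure zero, so we can take $d$ arbitrarily small with $r_i^*-d$ not on it. Then robot $i$ never meets $r_i^*$. Repeating this for each robot proves (i).

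(ii) Let $N_K\subset M$ be a compact neighborhood of $K$. By \eqref{eq:A}, there is $s_1>0$ such that all trajectories of \eqref{eq:robots} from $K\cap\{e\ge c_j\}$ with peak at most $c_{j+1}$ stay in $N_K\cap\{A>c_{j+1}\}$ for time $2s_1$. Choose $\kappa>0$ such that
\[
\kappa s_1\le\tfrac12,\qquad\kappa\max_{N_K}\|-\eta\|\le c_{j+1}-c_j.
\]
Let $\delta\le(c_{j+1}-c_j)/4$ and $y$ be as in the statement. Take a safe input from $y$ of peak at most $c_j+2\delta$. Apply \eqref{eq:scale} with $w(s)=1-\kappa s$ on $[0,s_1]$. The new input has peak at most $c_{j+1}$, and $s\le t\le2s$. So the new trajectory is admissible for the scaled system and lies in $N_K$. By Proposition \ref{prop:brake}(i), it satisfies
\[
e\le(1-\kappa s)(c_j+2\delta).
\]
We may assume $t_*\le s_1$. For small $\delta$, this bound is less than $c_j$ whenever $t\ge t_*$, and the trajectory ends in the compact set
\[
K_1:=N_K\cap\{e\le(1-\kappa s_1/2)c_j\}.
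\]
The set $K_1$ does not depend on $t_*$. Each input supplied by (i) also works from nearby states. So finitely many of them steer all of $K_1$ to $T$, in bounded time and within one compact subset of $M\cap\{e<c_j\}$. This gives $K'$ and $\tau_K$.
\end{proof}

\begin{proposition}[Confining penalty]\label{prop:penalty}
There is a continuous $P\ge P_0$ on $M$ with the following property. Let $L$ be a continuous running cost with $1+P\le L\le3+P$, and let $j\ge1$. Then every minimizer of $\int L\,dt$ for the scaled system, from a state in $\{e\le c_j\}$ to $T$, stays in $\{e<c_{j+1}\}$.
\end{proposition}
\begin{proof}
We construct $P=P_0+\sum_{j\ge1}P_j$, where $P_j\ge0$ is continuous and vanishes on $\{e\le c_j\}$. The sum is locally finite, because $e$ is continuous and less than $\bar a$ on $M$. Cover $M$ by compact sets $K_i$ that have compact neighborhoods $N_i\subset M$ forming a locally finite family.

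Suppose that $P_0,\dots,P_{j-1}$ have been chosen, and put $\Delta:=c_{j+1}-c_j$. We make the following choices, in this order.
\begin{enumerate}
\item[(a)] Let $K_i'$ and $\tau_i$ be given by Proposition \ref{prop:reach}(ii) for $K_i$, and put
\[
Q_i:=\tau_i\max_{K_i'}(3+P_0+\dots+P_{j-1}).
\]
\item[(b)] Choose $t_i>0$ such that, during $[0,t_i]$, each trajectory from $K_i$ stays in $N_i$ and changes $e$ by less than $\Delta/2$.
\item[(c)] Choose a continuous $\Lambda>0$ on $M$ with $\Lambda>(Q_i+1)/t_i$ on each $N_i$.
\item[(d)] Put $t_{*i}:=\min\{t_i,\,1/\max_{K_i'}\Lambda\}$, and let $\delta_i$ be the corresponding number in Proposition \ref{prop:reach}(ii).
\item[(e)] Choose a continuous $\delta:M\to(0,\Delta/2)$ with $\delta\le\delta_i$ on each $K_i$.
\end{enumerate}
Define
\[
P_j:=\Lambda\,\min\big\{1,\ \max\{0,e-c_j\}/\delta\big\}.
\]

Suppose that a minimizer starts in $\{e\le c_j\}$ and reaches $\{e=c_{j+1}\}$. Let $y$ be the last point before this event at which $e=c_j+\delta$, and let $y\in K_i$. By (b), the minimizer needs more than time $t_i$ to go from $y$ to $\{e=c_{j+1}\}$. During the first $t_i$ units it lies in $N_i$ and has $P_j=\Lambda$. By (c), its tail from $y$ costs more than $Q_i+1$.

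Compare this tail with the trajectory from $y$ given by Proposition \ref{prop:reach}(ii). That trajectory has $e<c_j$ for $t\ge t_{*i}$, and by (b) it has $e<c_{j+1}$ before. So the terms $P_l$ with $l>j$ vanish along it. The term $P_j$ contributes at most $t_{*i}\max_{K_i'}\Lambda\le1$, and the rest of $L$ contributes at most $Q_i$. Its cost is at most $Q_i+1$, which contradicts the optimality of the tail.
\end{proof}

\subsection{Safety-Critical Control Design}

We can now combine the constructions. In this subsection, inputs and derivatives refer to the physical system \eqref{eq:robots}.

\begin{theorem}[Safe parking with nearly least peak input]\label{thm:main}
Consider the robots \eqref{eq:robots} under Assumption \ref{as:X}. Let $\U\subset\R^{2N}$ be compact and convex with $0\in\inter\U$. Let $\varepsilon>0$ and $\bar a\in(0,\infty]$, and let $M$ be given by \eqref{eq:M}. There are a time-invariant feedback $k:M\to\R^{2N}$ and a set $\Sigma$, closed in $M$ and of Hausdorff dimension at most $5N-1$, with the following properties.
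\begin{enumerate}
\item[(i)] \emph{Safety and regularity.} The feedback is smooth on $D:=M\setminus\Sigma$. Each $x_0\in M$ has a solution, which is unique if $x_0\in D$. Every maximal solution exists for all $t\ge0$, is smooth in $t$, and lies in $D\subset\X$ for $t>0$.
\item[(ii)] \emph{Convergence and stability.} Every maximal solution converges exponentially to $x^*$. The origin $\chi=0$ is locally exponentially stable in polar coordinates: there are $c,\gamma>0$ such that $|\chi(t)|\le c\exp(-\gamma t/2)|\chi(0)|$ for all solutions with $|\chi(0)|$ small.
\item[(iii)] \emph{Peak input.} Every solution from $x_0\in M$ satisfies
\begin{equation}\label{eq:peak}
\sup_{t\ge0}\|k(x(t))\|\le e(x_0)+\varepsilon,\quad\ \sup_{t\ge0}\|k(x(t))\|<\bar a.
\end{equation}
\item[(iv)] \emph{Certificates.} There are smooth $V,B:D\to(0,\infty)$ satisfying \eqref{eq:VB}. The function $B$ is proper, $V=W(\chi)$ on $\{x\in T:W\le\frac12\}$, and $V>\frac12$ elsewhere.
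\end{enumerate}
If $\bar a=\infty$, then $M=\X\setminus Z$. If $\bar a<\infty$, then $M=\inter\K_{\bar a}\setminus Z$, and $D$ has full measure in $\K_{\bar a}$.
\end{theorem}
\begin{proof}
By Propositions \ref{prop:T} and \ref{prop:reach}(i), Theorem \ref{thm:ext} applies to the scaled system. Use the penalty of Proposition \ref{prop:penalty}, and let $k$ be the resulting feedback multiplied by $A$. This gives (i) and (iv). Every solution enters $T$, where $\dot W\le-\gamma W$. Since $W$ is a positive definite quadratic form and $\Theta$ is smooth, (ii) follows.

For (iii), choose $j\ge1$ with $c_{j-1}\le e(x_0)<c_j$. The solution is a minimizer until it reaches $T$, and $e<c_1$ on $T$. By Proposition \ref{prop:penalty}, $e(x(t))<c_{j+1}$ for all $t\ge0$. By \eqref{eq:A},
\[
\|k(x(t))\|<A(x(t))<c_{j+3}\le c_{j-1}+\varepsilon\le e(x_0)+\varepsilon,
\]
and $c_{j+3}<\bar a$. The last assertion follows from Proposition \ref{prop:brake}(iii), because $Z$ and $\Sigma$ are null.
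\end{proof}

By definition, no safe input from $x_0$ has peak below $e(x_0)$. So \eqref{eq:peak} is optimal up to $\varepsilon$ at every initial state, even among open-loop inputs that do not have to park. The certificates also give a CLF-CBF program that needs no slack variable.

\begin{corollary}\label{cor:qp}
In the setting of Theorem \ref{thm:main}, let $u_{\rm nom}$ be continuous on $D$. The program
\begin{align*}
\min_u\ &|u-u_{\rm nom}(x)|^2\\
\text{s.t.}\ \ &\dot V(x,u)\le-\tfrac\gamma2V(x),\ \ \dot B(x,u)\le1/B(x),\ \ \|u\|\le A(x)
\end{align*}
is feasible on $D$, and its minimizer is continuous. Under this feedback, every maximal solution from $D$ exists for all time, stays in $D$, has $\|u(t)\|<\bar a$, and converges exponentially to $x^*$.
\end{corollary}
\begin{proof}
The point $k(x)$ satisfies all three convex constraints strictly. So the feasible set depends continuously on $x$, and the unique minimizer is continuous. Along a solution, $B^2$ grows at most linearly and $B$ is proper, so the solution stays in $D$ for all time. The function $V$ decays exponentially, and it equals $W(\chi)$ once $V\le\frac12$. Finally, $A<\bar a$.
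\end{proof}

We do not claim the first bound in \eqref{eq:peak} for the feedback of Corollary \ref{cor:qp}.

\begin{remark}
The setting of \cite{hanwang} corresponds to $N=1$, $\bar a=\infty$, and a constraint on the position only. If the free region is connected, Theorem \ref{thm:main} retains safety, time invariance, continuity along trajectories, and local stability in polar coordinates. It adds convergence from every initial state outside $Z$ and the bound \eqref{eq:peak}. It gives up the closed form of the controller and its continuity across $\Sigma$, and its CBF is defined only off $\Sigma\cup Z$. The next section shows that a singular set is the necessary price of \eqref{eq:peak}.
\end{remark}

\section{An Example: Necessity of the Singular Set}\label{sec:example}

Let $N=1$ and $\X=\{x:|r|>1\}$, with any admissible goal. A fast robot can avoid the disc cheaply by passing it on either side, but a continuous feedback cannot choose the side. Obstructions of this kind are classical \cite{sontag}, and other topological obstructions to CBFs are given in \cite{desa}. We need the following form.

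\begin{proposition}\label{prop:sharp}
Let $0<a_0\le a_1<\infty$. There is a compact box $Y\subset\{e<a_0\}\setminus Z$ with the following property. Let $k$ be any locally Lipschitz feedback on an open set $D\subset\X$. Let $D_1\subset D$ be the set of states whose solution stays in $D$ for all time and has peak input at most $a_1$. Then $Y\setminus D_1$ has positive four-dimensional Hausdorff measure.
\end{proposition}
\begin{proof}
Choose $0<\sigma\le\hat u$ such that $|u|\le\sigma$ implies $\|u\|<a_0$, and $\|u\|\le a_1$ implies $|u|\le\hat u$. Fix $t_0>0$ with $8\hat u t_0^2\le\pi/8$. For a large speed $\bar v$, let $I$ be the segment of states
\[
r=(-\bar vt_0,\,s),\quad|s|\le\bar vt_0+3,\quad\theta=0,\quad v=\bar v,\quad\omega=0.
\]
If $s\ge0$, apply $u_1=0$ together with $u_2=\sigma$ on $[0,t_0/4]$, $u_2=-\sigma$ on $[t_0/4,t_0/2]$, and $u_2=0$ afterwards. The heading rises to $\theta_1=\sigma t_0^2/16$ and stays there. For $t\le3t_0/4$, the abscissa is at most $-\bar vt_0/4$. For $t\ge3t_0/4$, the ordinate is at least $(\bar vt_0/4)\sin\theta_1$. So this input is safe if $\bar v$ is large. The case $s\le0$ is symmetric. Hence $e<a_0$ on $I$.

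Obtain $Y$ by thickening $I$ slightly in the other four coordinates. For large $\bar v$ and a thin enough box, $Y\subset\{e<a_0\}\setminus Z$, and every trajectory from $Y$ with peak at most $a_1$ has $|\theta|\le\pi/4$ and $v\ge\bar v/2$ on $[0,4t_0]$. During this interval the abscissa increases by at least $\sqrt2\,\bar vt_0$. So the robot crosses the ordinate axis once, transversally. Before the crossing, its ordinate changes by at most $\bar vt_0+1$.

On $Y\cap D_1$, the crossing ordinate is a continuous function of the initial state, and safety makes its modulus greater than $1$. Suppose that a full segment of $Y$ parallel to $I$ lay in $D_1$. The crossing ordinate would be positive at one end and negative at the other, which is impossible. Thus the projection of $Y\setminus D_1$ along $I$ covers a four-dimensional box.
\end{proof}

This example has three consequences.
\begin{enumerate}
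\item[(a)] Let a locally Lipschitz feedback on $\X\setminus Z$ keep that set invariant for all time. Since $a_1$ is arbitrary, its peak input is unbounded on $\{e<a_0\}\setminus Z$ for every $a_0>0$. So it cannot satisfy \eqref{eq:peak}, even after multiplying the bound by a constant.
\item[(b)] The set $\Sigma$ in Theorem \ref{thm:main} has Hausdorff dimension exactly $4=5N-1$ here. To see this, take $a_0<\bar a$ and $a_1=a_0+\varepsilon$. Then $Y\subset M$ and $Y\setminus D_1=Y\cap\Sigma$.
\item[(c)] For $\bar a<\infty$, the domain of any reciprocal CBF with inputs in $\bar a\U$ omits a subset of $M$ of positive four-dimensional measure. Indeed, a partition of unity turns such a CBF into a smooth feedback with values in $\bar a\U$ that keeps its domain invariant. Apply Proposition \ref{prop:sharp} with $a_0=a_1=\bar a$.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

Under Assumption \ref{as:X}, one time-invariant feedback parks a fleet of force-controlled unicycles from every admissible state outside $Z$. Its peak input exceeds the least peak needed for safety alone by at most $\varepsilon$. Under a compact convex actuator limit, the same holds on the interior of the viability kernel outside $Z$. The feedback is smooth off a repulsive set of codimension at least one, and a single disc obstacle shows that this codimension cannot be improved in general. The construction uses the exact model and the full state, and it gives no bound on the parking time or on the cost of computing the feedback. Numerical approximation, robustness to disturbances, and decentralized versions remain open.

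\end{document}
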